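# A Reduction-Free Variant of the Buchberger Algorithm for Bounded Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Urbaniak, Weismantel and Ziegler gave finite algorithms that compute a test set for an integer program with $n$ bounded variables and $m$ inequalities with non-negative coefficients. We compute the smallest set $G$ that is a test set for such a program and for all programs with smaller right hand sides and bounds, using $O((n+m)|G|^3)$ additions, subtractions and comparisons. The reason is that every vector in $G$, apart from the signed unit vectors, is a difference of two shorter ones without cancellation. The bound extends to rows of arbitrary sign if they are generic. For every integer matrix the time is polynomial in input and output if a Markov basis is supplied. For non-negative totally unimodular matrices the exponent 3 drops to 2, up to a factor polynomial in the input size. Any smaller exponent would decide CNF satisfiability exponentially faster than exhaustive search.

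## 1 Introduction

Our subject is the cost of computing a test set for

$$\text{(IP)}\qquad \max\{c^Tx:\ Ax\le b,\ \ 0\le x\le u,\ \ x\text{ integral}\},$$

where $A\in\mathbb Z^{m\times n}$ has rows $a_1,\dots,a_m$, and $b\in\mathbb Z^m$, $c\in\mathbb Z^n$, $u\in\mathbb N^n$. If $A\ge0$ we speak of the *packing case*. We assume that $u_i\ge1$, and that $a_je_i\le b_j$ for every non-negative row $a_j$. A variable that violates this is forced to be zero and can be deleted.

Conti & Traverso [1] and Thomas [11] obtained test sets from Gröbner bases of toric ideals. For the packing case, Urbaniak, Weismantel & Ziegler [13] gave three variants of the Buchberger algorithm that work in $\mathbb Z^n$. Their Theorems 3.2, 3.8 and 3.11 state that these variants terminate with a test set. Thomas & Weismantel [12] explained the method by truncated Gröbner bases, which yield a unique minimal test set $G$. Malkin [8] extended truncation to Markov bases of arbitrary lattices.

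If pairs are treated by increasing degree, a routine count bounds the work in the packing case by $O((n+m)\,|u|_1\,|G|^3)$, where $|u|_1$ accounts for the length of a reduction. This is polynomial in input and output for 0/1 programs, but not for bounds given in binary. Hemmecke [2, 3] avoids reductions for Hilbert and Graver bases. The Graver basis, however, may be exponentially larger than $G$.

We prove the following.

- If every row of $A$ is non-negative or generic, then $G$ can be computed from the unit vectors with $O((n+m)|G|^3)$ operations, whatever the size of the data. For all other integer matrices a similar bound holds once a Markov basis is given (Theorem 3.5).
- In the packing case, test sets for the family of Definition 1.1 can be recognized in polynomial time (Corollary 4.1). If also $m=1$, then (IP) can be solved in time polynomial in the input size and $|G|$ (Theorem 4.3).
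- For non-negative totally unimodular matrices, time $|G|^2$ times a polynomial in the input size suffices. The exponent cannot be lowered without an exponential speed-up for CNF satisfiability (Proposition 5.1 and Theorem 5.2).

We write $x\prec y$ if $c^Tx<c^Ty$, or if these values agree and $x$ is lexicographically smaller. For $v\ne0$, let $v^\succ$ be the one of $\pm v$ that is $\succ0$. The symbols $v^+$, $v^-$, $|v|$, $\min$ and $\max$ are meant componentwise, and $|v|_1$ is the $\ell_1$-norm. We write $w\sqsubseteq v$ if $w^+\le v^+$ and $w^-\le v^-$. Vectors $p,q$ are *sign-compatible* if $p_iq_i\ge0$ for all $i$.

**Definition 1.1** The family $\mathcal P$ consists of the programs obtained from (IP) by replacing $u$ with an integral $u'$, $0\le u'\le u$, and $b$ with an integral $b'$ such that $b'_j\le b_j$ for every non-negative row $a_j$.

A set of vectors $\succ0$ is a *test set for* $\mathcal P$ if, for every program in $\mathcal P$ and every feasible $x$ that is not $\prec$-maximal, it contains a vector $v$ such that $x+v$ is feasible.

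Since (IP) belongs to $\mathcal P$, such a set is in particular a test set for (IP).

Section 2 recalls the minimal test set. Section 3 contains the decomposition theorem and the algorithm. Section 4 draws consequences for iterative improvement, and Section 5 examines the exponent.

## 2 The minimal test set

This section restates the truncated Gröbner basis of [12] geometrically. We include the short proofs because we allow negative entries.

Call $v\in\mathbb Z^n$ *admissible* if $|v|\le u$, and $a_jv^+\le b_j$ and $a_jv^-\le b_j$ for all non-negative rows. If $v$ is admissible, then so are $-v$ and every $w\sqsubseteq v$. For $x,y\in\mathbb Z^n$ put

$$F(x,y):=\{z\in\mathbb Z^n:\ \min(x,y)\le z\le\max(x,y),\ \ Az\le\max(Ax,Ay)\}.$$

Sets of this kind also underlie Scarf's neighbors [9]. We have $F(x,y)=F(y,x)=x+F(0,y-x)$. Moreover,

$$z\in F(x,y),\ z\ne y\quad\Longrightarrow\quad F(x,z)\subseteq F(x,y)\setminus\{y\}.\tag{1}$$

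Indeed, the inequalities defining $F(x,z)$ imply those defining $F(x,y)$, and every $w\in F(x,z)$ satisfies $|w-x|_1\le|z-x|_1<|y-x|_1$. The exclusion of $y$ is where the two-sided bounds on the variables enter.

A vector $g\succ0$ *reduces* $v$ if $g\in F(0,v)$, that is, if $g\sqsubseteq v$ and $(Ag)^+\le(Av)^+$. This is the reducibility relation of [13].

**Definition 2.1** $G$ is the set of admissible vectors $v\succ0$ such that $v$ is the only point $\succ0$ in $F(0,v)$.

All the vectors $e_i^\succ$ belong to $G$, so $|G|\ge n$.

**Lemma 2.2**

(a) *Let $y-x\neq0$ be admissible. If every point of $F(x,y)\setminus\{x,y\}$ is $\prec$-smaller than both $x$ and $y$, then $(y-x)^\succ\in G$.*

(b) *Every admissible $v\succ0$ is reduced by some $g\in G$.*

(c) *$G$ is a test set for $\mathcal P$, and it is contained in every test set for $\mathcal P$.*

**Proof.** For (a), translate the smaller of $x,y$ to the origin.

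For (b), take a point $g\succ0$ of least norm in $F(0,v)$. The other points of $F(0,g)$ lie in $F(0,v)$ and have smaller norm, so $g\in G$.

For (c), let $x\prec y$ be feasible for a program in $\mathcal P$. Then $v=y-x$ is admissible, because $v^+\le y$ and $v^-\le x$. By (b), some $g\in G$ has $x+g\in F(x,y)$, and all points of $F(x,y)$ are feasible.

Conversely, for $g\in G$ consider the program in $\mathcal P$ given by

$$u'=|g|,\qquad b'=\max(Ag^+,Ag^-).\tag{2}$$

Its feasible set is $g^-+F(0,g)$. Hence $g$ is the only vector that improves the feasible point $g^-$. □

Suppose that $v=w+w'\succ0$, where $w,w'\ne0$ are sign-compatible and so are $Aw,Aw'$. Then both summands lie in $F(0,v)$ and one of them is $\succ0$, so $v\notin G$. Thus $G$ is contained in the *Graver basis*, the set of non-zero vectors that have no such splitting.

Two examples show that neither the size of the Graver basis nor $|u|_1$ is bounded by a polynomial in $|G|$ and the input size.

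**Example 2.3** Let $A=(2,4,\dots,2^n)$, $c_i=2^{n-i}$, $u=\mathbf 1$ and $b=A\mathbf 1$. The first non-zero entry of an admissible $v\succ0$ is some $v_i=1$. If $v\ge0$, then $e_i$ reduces $v$. Otherwise $v_j=-1$ for some $j>i$, and $e_i-e_j$ reduces $v$. So $|G|\le\binom{n+1}2$.

On the other hand, the $2^{n-1}$ admissible vectors $v=e_n-\sum_{i\in S}e_i$ with $n\notin S$ lie in the Graver basis, since no $w\sqsubseteq v$ other than $0,v$ satisfies $0\le Aw\le Av$. Algorithms 3.1 and 3.10 of [13] are exponential here as well: they generate and keep all vectors $e_1-\sum_{i\in S}e_i$ with $1\notin S$.

**Example 2.4** Let $f_{-1}=1,f_0=0,f_1=1,\dots$ be the Fibonacci numbers. For $k\ge2$ take $A=c^T=(f_k,f_{k+1})$, $u=(f_{k+1},f_k)$ and $b=f_kf_{k+1}$. Put $g_i=(f_{i+1},-f_i)$. The vectors $\pm g_i$, $-1\le i\le k$, cut the plane into unimodular cones on which $x_1$, $x_2$ and $Ax$ do not change sign. They therefore include the Graver basis, and $|G|\le k+2$.

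Any $w\succ0$ in $F(0,g_k)$ has $Aw=0$ and hence equals $g_k$. So $G$ contains a vector of norm $|u|_1=f_{k+2}$.

## 3 A variant without reduction

We first show how each vector of $G$ arises from two shorter ones, and then turn this into an algorithm.

Adapting Scarf's terminology, call a row $a_j$ *generic* if $a_jw\ne0$ for all integral $w\ne0$ with $|w|\le u$. Fix $m_0\le m$ such that all rows $a_j$ with $j>m_0$ are generic. This is an assumption on the input and is not tested. The choice $m_0=m$ is always allowed.

Let $F^j(x,y)$ be defined like $F(x,y)$, using only the first $j$ rows. Property (1) holds for each $F^j$.

**Definition 3.1** A *seed* is an admissible $v\succ0$ with $F^{m_0}(0,v)=\{0,v\}$. A *starting set* is a finite set $M$ of non-zero integer vectors that contains every seed up to sign.

A *Markov basis* for the first $m_0$ rows is a set of vectors which, used with both signs, connect every feasible set of the family $\mathcal P$ formed with these rows. Every Markov basis is a starting set, since by (2) a seed $v$ gives a program with feasible set $\{v^-,v^+\}$.

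**Lemma 3.2** *If the first $m_0$ rows are non-negative, then $\{e_1,\dots,e_n\}$ is a starting set.*

**Proof.** Let $|v|_1\ge2$. If some $v_i<0$, then $-e_i\in F^{m_0}(0,v)$. Otherwise $v\ge0$, and $e_i\in F^{m_0}(0,v)$ for any $i$ with $v_i>0$. So $v$ is not a seed. □

**Theorem 3.3** *Every $v\in G$ that is not a seed is a sum $p+q$ of non-zero sign-compatible vectors such that $p^\succ$ and $q^\succ$ are distinct elements of $G$.*

*In the packing case, every $v\in G$ with $|v|_1\ge2$ has the form*

$$v=g-h,\qquad g,h\in G,\qquad |v|_1=|g|_1+|h|_1.$$

**Proof.** Put $Z_j:=F^j(0,v)\setminus\{0,v\}$. Then $Z_{m_0}\supseteq\dots\supseteq Z_m$, and $Z_{m_0}\ne\emptyset$ because $v$ is not a seed. For $z\in Z_{m_0}$ let

$$R(z):=\bigl(F(0,z)\setminus\{0,z\}\bigr)\ \cup\ \bigl(F(z,v)\setminus\{z,v\}\bigr).$$

We have $F\subseteq F^j$. Applying (1) to $F^j$, once from $0$ and once from $v$, gives

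$$z\in Z_j\quad\Longrightarrow\quad R(z)\subseteq Z_j\setminus\{z\}.\tag{3}$$

We shall choose $z$ and set $p:=z$, $q:=v-z$. These vectors are non-zero and satisfy $p,q\sqsubseteq v$. They are therefore sign-compatible and admissible.

*Case 1: $Z_m\ne\emptyset$.* Let $z$ be the $\prec$-largest point of $Z_m$. Since $v\in G$, we have $z\prec0\prec v$. By (3), all points of $R(z)$ are smaller than $z$. Lemma 2.2(a) yields $-z\in G$ and $v-z\in G$.

*Case 2: $Z_m=\emptyset$.* Choose $j>m_0$ with $Z_{j-1}\ne\emptyset=Z_j$. Let $z$ minimize $a_j$ on $Z_{j-1}$. The minimizer is unique, because $a_j$ is generic and two points of $Z_{j-1}$ differ by a vector $w$ with $|w|\le|v|\le u$.

As $z\notin Z_j$, we have $a_jz>\max(0,a_jv)$. So every $w\in R(z)$ satisfies $a_jw\le a_jz$. By (3) such a $w$ would be a second minimizer. Hence $R(z)=\emptyset$, and Lemma 2.2(a) yields $p^\succ,q^\succ\in G$.

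In both cases $p\ne-q$, since $v\neq0$. Also $p\ne q$, since otherwise $p$ would reduce $v=2p$.

In the packing case take $m_0=m$. Then only Case 1 occurs, and the seeds have norm 1 by Lemma 3.2. □

Case 1 is related to a known criterion for homogeneous lattice ideals: in a computation by degrees, a binomial may be dropped as soon as its two terms share a variable (see Lauritzen [7] and Hemmecke & Malkin [4]). In that language, (1) says that bounds on the variables make this happen after a single reduction step. Case 2 shows that generic rows need no generators of their own.

The loop below is the one Hemmecke [2, 3] uses for Hilbert and Graver bases: form sign-compatible sums, treat them by increasing norm, and test them for reducibility without reducing them. His proof uses decompositions that are sign-compatible in the slack variables too. Example 2.3 shows that $G$ does not provide these, and Theorem 3.3 takes their place.

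**Algorithm 3.4** The input includes a starting set $M$.

(1) Set $B:=\emptyset$. Let $C$ be the list of all $v^\succ$ with $v\in M$ admissible.

(2) While $C$ is not empty:

- (2.1) Remove a vector $v$ of least norm from $C$.
- (2.2) If some $g\in B$ reduces $v$, discard $v$ and return to (2).
- (2.3) For each $q\in B\cup(-B)$ such that $v,q$ are sign-compatible and $v+q$ is admissible, insert $(v+q)^\succ$ into $C$.
- (2.4) Output $v$ and add it to $B$.

Vectors inserted in (2.3) are longer than $v$, so candidates leave $C$ in order of non-decreasing norm. We claim that once all candidates of norm less than $r$ have been treated,

$$B=\{g\in G:\ |g|_1<r\}.$$

This is clear for $r=1$. Assume it for $r$. A candidate of norm $r$ outside $G$ is reduced by a shorter element of $G$, by Lemma 2.2(b), and is discarded.

Now let $v\in G$ have norm $r$. If $v$ is a seed, it entered $C$ in Step (1). Otherwise write $v=p+q$ as in Theorem 3.3. Both $p^\succ$ and $q^\succ$ have been accepted, and $v$ was inserted in (2.3) when the later of them was treated. No other element of $G$ reduces $v$. So the first copy of $v$ is accepted, and later copies are discarded. This proves the claim for $r+1$.

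To count operations, store $Av^+$, $Av^-$, $c^Tv$ and $|v|_1$ with each vector. These data are additive on sign-compatible sums. Thus forming a candidate, or testing it against one $g\in B$, takes $O(n+m)$ operations.

As long as $|B|\le k$, Step (2.3) has examined at most $k(k-1)$ sums. We sort $M$ once by norm and keep the other candidates in a heap. Then each of the at most $|M|+k^2$ candidates costs $O((n+m)k)$ operations. Every sum $w$ that is formed satisfies $|w|\le2u$, so all numbers have polynomial length.

If $M$ consists of the unit vectors, the initial data are read off from $A$ and $c$, no sorting is needed, and $|M|=n\le|G|$. Together with Lemma 3.2, this establishes our main result.

**Theorem 3.5** *Let $A\in\mathbb Z^{m\times n}$, let the rows after the first $m_0$ be generic, and let $M$ be a starting set. Algorithm 3.4 outputs exactly the minimal test set $G$.*

*After $O(|M|(mn+\log|M|))$ arithmetic operations of preprocessing, the first $k$ vectors appear within*

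$$O\bigl((n+m)\,k\,(|M|+k^2)\bigr)$$

*additions, subtractions and comparisons. The run ends within this bound for $k=|G|$.*

*If every row of $A$ is non-negative or generic, and in particular in the packing case, one may start from the unit vectors. The total is then $O((n+m)|G|^3)$.*

**Example 3.6** For general matrices the unit vectors do not suffice. Take the rows $x_i-x_{i+1}$ with indices modulo $n\ge3$, and $c=u=\mathbf 1$. An admissible $v\succ0$ other than $\mathbf 1$ has $v_i=1>v_{i+1}$ for some $i$, and is then reduced by $e_i$. Since $F(0,\mathbf 1)=\{0,\mathbf 1\}$, we get $G=\{e_1,\dots,e_n,\mathbf 1\}$. The last vector is not a sum or difference of two others.

Any row can be made generic without changing the feasible set of (IP). Put $U=1+\max_i u_i$ and $d=(1,U,\dots,U^{n-1})$, and replace $a_jx\le b_j$ by

$$(U^na_j+d)\,x\le U^n(b_j+1)-1.$$

This works because $0\le dx<U^n$ for $0\le x\le u$, and $0<|dw|<U^n$ for integral $w\neq0$ with $|w|\le u$. So Algorithm 3.4 produces a test set for every bounded program from the unit vectors. That set is minimal for the perturbed matrix, and the running time is measured by its size.

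## 4 Consequences for iterative improvement

Let $H$ be a finite set of vectors $\succ0$, used as the exchange steps of an improvement heuristic. We can decide whether the heuristic is exact on all of $\mathcal P$.

**Corollary 4.1** *In the packing case, $O((n+m)(n+|H|)^3)$ operations suffice to decide whether $H$ is a test set for $\mathcal P$. If it is not, one also obtains a program in $\mathcal P$ and a feasible point that is not $\prec$-maximal and that $H$ cannot improve.*

**Proof.** By Lemma 2.2(c) we must decide whether $G\subseteq H$. Run Algorithm 3.4 until it stops or outputs some $g\notin H$. This takes at most $|H|+1$ outputs. In the second case use the program (2) and the point $g^-$. □

Knowing a test set does not by itself bound the number of improvement steps. For Graver bases, the best multiple of a single vector closes a polynomial fraction of the optimality gap [5]. With $G$, such a multiple may be blocked by a lack of slack. For knapsack problems this can be repaired.

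Let $A=a\ge0$ be a single row, and let $K=|G|$. A *step* at $x$ is a vector $\lambda g$ with $g\in G$, $\lambda\in\mathbb N$ and $x+\lambda g$ feasible. Put

$$T:=\{2^j\,ag:\ g\in G,\ j\in\mathbb N,\ 2^j\le\max_iu_i\},\qquad s(x):=b-ax.$$

Let $t(x)$ be the least element of $T$ that exceeds $s(x)$, or $\infty$ if there is none.

**Algorithm 4.2**

(1) Compute $G$ and set $x:=0$.

(2) Repeat:

- (2.1) While some step $w$ has $-aw\ge(t(x)-s(x))/K$, set $x:=x+w$.
- (2.2) Find a step $w$ maximizing $c^Tw$. If $c^Tw=0$, output $x$ and stop. Otherwise set $x:=x+w$.

In both searches only the largest feasible multiple of each $g$ has to be examined.

**Theorem 4.3** *For one non-negative row, Algorithm 4.2 solves (IP) in time polynomial in the binary input size and $|G|$.*

**Proof.** During (2.1) the slack increases. Each step either reaches the current value of $t(x)$ or multiplies the positive integer $t(x)-s(x)$ by at most $1-1/K$. So one execution of (2.1) takes $O(K|T|\log(2+\max_{t\in T}|t|))$ steps. None of them decreases $c^Tx$.

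Let $x$ be the point reached, let $x^*$ be the $\prec$-maximal feasible point, and suppose $\delta:=c^T(x^*-x)>0$. Repeated use of Lemma 2.2(b) gives

$$x^*-x=\sum_{g\in G}\lambda_gg,\qquad\lambda_g\in\mathbb N,\qquad\lambda_gg\sqsubseteq x^*-x.$$

Choose $g$ with $\lambda_gc^Tg\ge\delta/K$, and $j$ with $2^j\le\lambda_g<2^{j+1}$. If $2^jag>s(x)$, then $t(x)\le2^jag\le\lambda_gag$. Feasibility of $x^*$ then gives

$$\sum_{h\in G:\ ah<0}-\lambda_h\,ah\ \ge\ \lambda_g\,ag-s(x)\ \ge\ t(x)-s(x).$$

Every $\lambda_hh$ occurring in this sum is a step, so (2.1) would not have ended.

Hence $2^jg$ is a step, and (2.2) gains at least $\delta/2K$. The algorithm therefore stops only at a maximizer of $c^Tx$, and it does so after $O(K\log(2+|c|^Tu))$ rounds. Theorem 3.5 bounds the cost of Step (1). □

## 5 The exponent for totally unimodular matrices

One factor $|G|$ in Theorem 3.5 comes from the search in Step (2.2). For totally unimodular matrices it can be avoided. Let $\ell$ denote the binary input size.

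**Proposition 5.1** *If $A\ge0$ is totally unimodular, then $G$ can be computed in time $|G|^2\,\ell^{O(1)}$.*

**Proof.** There are $O(|G|^2)$ candidates, and a search tree detects repetitions. A candidate $v$ lies in $G$ if and only if, for each $i$ with $v_i\ne0$, the $\prec$-maximum of $\{w\in F(0,v):|w_i|\le|v_i|-1\}$ is $0$. These sets are the lattice points of integral polytopes. Each maximum is thus found by $n+1$ linear programs. □

The next theorem shows that the exponent 2 is optimal if the strong exponential time hypothesis [6] holds. Only its weaker form for clauses of unbounded length is needed. Splitting the variables into two halves is the device of Williams [14].

**Theorem 5.2** *Let $0<\varepsilon\le1$. Suppose that $G$ can be computed in time $|G|^{2-\varepsilon}\ell^{O(1)}$ whenever $A$ is a totally unimodular 0/1 matrix and $u=\mathbf 1$. Then satisfiability of CNF formulas with $N$ variables and $L$ clauses can be decided in time $2^{(1-\varepsilon/2)N}(N+L)^{O(1)}$.*

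**Proof.** We may assume that $N$ is even and that each clause $C_k$ has at least two literals, all on different variables.

*The graph.* For $i=1,\dots,N$, join two vertices $p_i,q_i$ by internally disjoint paths $P_{i,0},P_{i,1}$ of length $4(L+1)$. Add a vertex $o_i$ adjacent to $q_i$ and, if $i<N$, to $p_{i+1}$. The resulting graph $(V,E)$ is bipartite. Its $p_1$–$o_N$ paths have odd length and correspond to the truth assignments. Call $q_{N/2}$ and $o_{N/2}$ the *middle vertices*. The edge between them is a bridge.

Give the mark $k$ to the vertex of $P_{i,\sigma}$ at distance $4k$ from $p_i$ if $C_k$ contains a literal on variable $i$ that is false for the value $\sigma$. The marked vertices lie in one colour class and have mutual distance at least 4.

*The program.* There is a 0/1 variable for each edge. With $\partial x(p):=\sum_{e\ni p}x_e$, the constraints are

$$\partial x(p)\le1\quad(p\in V),\qquad\sum_{p\text{ marked }k}\partial x(p)\le|C_k|-1\quad(1\le k\le L).$$

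The rows are the incidence vectors of two laminar families on $E$, one for each colour class. Such a matrix is totally unimodular [10, Chapter 41].

Give weight $\rho=1$ to $p_1$ and $o_N$, weight 2 to the middle vertices, and weight 3 to all other unmarked vertices. The marked vertices get the distinct weights $3|V|\cdot2^r$, $r=1,2,\dots$. Each of them then outweighs all lighter vertices together. Put $c_{pq}:=\rho(p)+\rho(q)$, so that

$$c^Tv=\sum_{p\in V}\rho(p)\,\partial v(p).$$

The input size is polynomial in $N+L$.

*The vectors of $G$.* Let $v\in G$. Since $v^+$ and $v^-$ are matchings, the support of $v$ consists of disjoint paths and cycles with alternating signs. We have $\partial v=\pm1$ at the ends of the paths, and $\partial v=0$ elsewhere.

Suppose first that some end is marked. Let $\mu$ be the heaviest end, and let $k$ be its mark. Then $c^Tv\ge0$ forces $\partial v(\mu)=1$. Let $w$ be the restriction of $v$ to the first two edges of the path starting at $\mu$, or to its only edge. If the row of $C_k$ is not positive on $v$, there is a lighter vertex $\nu$ with mark $k$ and $\partial v(\nu)=-1$. In that case also include in $w$ the entry $-1$ of $v$ on the edge at $\nu$. Either way $w\in F(0,v)$ and $c^Tw>0$. Hence $v=w$ and $|v|_1\le3$.

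Suppose now that no end is marked. Then the clause rows vanish on each component of $v$, so each component lies in $F(0,v)$. One of them is $\succ0$, so $v$ is a single path or cycle. Each path or cycle supports at most one vector of $G$, and the graph has only $N$ cycles.

A path that does not have both middle vertices in its interior uses edges of at most $N/2$ of these cycles. It is determined by its ends and one binary choice for each such cycle. So there are at most $|V|^22^{N/2}$ such paths.

It remains to consider a path $v$ with both middle vertices in its interior. As $c^Tv\ge0$, its ends can be named $\alpha,\beta$ so that $\partial v(\alpha)=1$ and $\rho(\alpha)\ge\rho(\beta)$. One middle vertex has even distance from $\alpha$ along the path. The restriction $w\ne v$ of $v$ to that initial piece lies in $F(0,v)$ and has $c^Tw=\rho(\alpha)-2$. Therefore $\rho(\alpha)\le2$, which leaves only $\{\alpha,\beta\}=\{p_1,o_N\}$.

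The matching $v^+$ covers every marked vertex on this path. By admissibility, the corresponding assignment falsifies at most $|C_k|-1$ literals of each clause $C_k$. So it satisfies the formula.

Conversely, take the path of a satisfying assignment, and let $v$ alternate on it with $+1$ on both end edges. Then $v$ is admissible and $c^Tv=2$. Let $w\in F(0,v)\setminus\{0,v\}$. Each component of $w$ is a proper subpath. At each of its ends other than $p_1,o_N$ we have $\partial w=-1$ and $\rho\ge2$. So every component has negative objective value, and $v\in G$.

*The reduction.* We have shown that the formula is satisfiable if and only if $G$ contains a vector supported on a $p_1$–$o_N$ path. If it is unsatisfiable, then

$$|G|\le S:=(2|E|+1)^3+N+|V|^22^{N/2}.$$

Run the assumed algorithm for the time it may take when $|G|\le S$. Answer "satisfiable" exactly if it has not stopped or its output contains such a path. This takes time $S^{2-\varepsilon}\ell^{O(1)}$, as required. □

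An enumeration of $G$ with polynomial delay would give $\varepsilon=1$. Algorithm 3.10 of [13] forms only $n$ differences per vector, at the price of a larger output. Under the hypothesis above, no algorithm can combine polynomial work per vector with minimal output.

## Conclusions

For bounded packing programs, the minimal test set can be listed with a number of operations that is cubic in its size and does not otherwise depend on the magnitude of the data. The same holds after generic rows of arbitrary sign are added.

For general packing matrices we do not know whether the exponent 3 can be lowered to 2. Rows that are neither non-negative nor generic require a starting set or a perturbation, and the polynomial bound on the number of improvement steps is proved for one row only. Finally, property (1) depends on the bounds on the variables, so our results do not cover the Gröbner bases of [1, 11] for programs without upper bounds.
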